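\documentclass{article}

\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}
\hypersetup{colorlinks=false,pdfborder={0 0 0}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}

\newcommand{\Atoms}{{\bf P}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\set}[1]{\left\{ #1 \right\}}

\begin{document}

\title{Rational Vote Copying in Large Random Electorates: \\ Persistent Change Excludes Persistent Inconsistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
In Christoff and Grossi's vote-copying model of liquid democracy, each agent has one trustee per issue and repeatedly copies the trustees' votes, unless these jointly violate an integrity constraint. Two things can go wrong: agents may keep changing their opinions, and they may keep receiving inconsistent advice. The paper asks whether both can happen in a typical electorate. We draw the trustees once, independently and uniformly at random, and let the number of agents tend to infinity before the number of rounds. In this limit the answer is negative for every constraint and every distribution of consistent initial opinions. If either the rate of opinion change or the rate of inconsistent advice fails to tend to zero, then the other is summable over time. Consequently, either all agents stabilize almost surely, or issue-by-issue majority eventually becomes rational. In the same limit, we show that a constraint guarantees stabilization for all initial distributions if and only if no two of its models differ on exactly one issue. Any agenda acquires this property when a single parity issue is added to it.
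\end{abstract}

\newpage
{\small \tableofcontents}
\newpage

\section{Introduction}

Liquid democracy lets a voter entrust each issue to a different person, who may pass it on in turn. Christoff and Grossi \cite{CG16,CG17} identified two weaknesses of this system. Delegations can run in cycles, and the votes that an agent inherits on logically related issues can contradict one another. To address both, they modeled delegation as the repeated copying of votes. In their {\em individually rational Boolean DeGroot process}, an agent adopts the current votes of her trustees if these are jointly consistent, and otherwise keeps her opinion.

Each weakness leaves a trace in this process. Opinions can travel around delegation cycles forever, so that agents never stop changing their minds. And agents can be {\em blocked}, round after round, by advice that they cannot follow. This paper asks how the two phenomena are related: {\em can a typical electorate suffer from both?}

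\paragraph{Scientific context and contribution}
The process is known to converge when every delegation cycle is unanimous \cite{CG16,CG17}. This condition says little about random delegations. A random delegation graph on $n$ agents has cycles with length of order $\sqrt n$ \cite{FO90}, and on a contested issue these are very unlikely to be unanimous. Termination conditions for related diffusion processes on given networks appear in \cite{GLP15,CG17b} and, with integrity constraints, in \cite{BGP19}. Another line of work repairs inconsistent delegations centrally \cite{BT18,CoG22}. For majority diffusion on directed networks, Chistikov et al.\ \cite{CLPT20} proved that deciding convergence is PSPACE-complete, and pointed to random networks as a topic for further study. On bounded-degree undirected networks with suitable homogeneity, the long-run behavior of majority dynamics from random opinions is controlled by an energy function \cite{BCOTT16}, but that argument needs influence to be mutual.

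The closest probabilistic work we know of is that of Livnat et al.\ \cite{LPRVW14}, who study populations of truth assignments that recombine under selection for a Boolean formula. If trustees were redrawn in every round, the support of the issues in a large electorate would follow a damped form of their recursion. With fixed trustees an agent's opinion is correlated with her advice. Their recursion then no longer applies, and the behavior is different (Example~\ref{ex:both}).

We study fixed trustees under impartial culture, the assumption that \cite{CG16} uses to assess delegation cycles. Under this assumption nearly every agent delegates. Let $v(t)$ be the fraction of agents who change opinion in round $t$, and $b(t)$ the fraction who are blocked. Both are taken in the limit $n \to \infty$, with the constraint and $t$ fixed. All our results concern this limit, and we make no claim about $t \to \infty$ in an electorate of fixed size. We prove the following.
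\begin{itemize}
\item For every constraint and every distribution of consistent initial opinions,
\[
b(t) \not\to 0 \ \Longrightarrow\ \sum_t v(t) < \infty,
\qquad\qquad
v(t) \not\to 0 \ \Longrightarrow\ \sum_t b(t) < \infty
\]
(Theorems \ref{thm:freeze} and \ref{thm:flow}). It follows that a discursive dilemma can persist only if all agents stabilize (Corollary \ref{cor:majority}).
\item A constraint makes all agents stabilize, whatever the initial distribution, if and only if no two of its models differ on exactly one issue (Theorem \ref{thm:code}).
\end{itemize}
To our knowledge, these are the first results on the individually rational process under random delegations.

Several of our tools are standard. We pass to a local limit \cite{AS04} and work with the law of an agent's whole trajectory, as Kanoria and Montanari \cite{KM11} do for majority dynamics on trees. We treat the boundaries between opinions on a line as annihilating particles, as is usual for the voter model \cite{Gri79}. We also use mass transport \cite[Ch.~8]{LP16}, and a local modification argument of the kind familiar from percolation \cite{BK89}.

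\paragraph{Outline}
Section \ref{sec:prelim} defines the process and its large-electorate limit. Section \ref{sec:chain} studies one issue along one delegation chain. Section \ref{sec:main} proves the two implications above and applies them to majority voting. Section \ref{sec:constraints} characterizes the constraints that guarantee stabilization. Section \ref{sec:conclusions} concludes.


\section{Vote Copying under Impartial Culture} \label{sec:prelim}

\subsection{Individually rational processes}

Fix a set $\Atoms$ of $m \geq 1$ issues and a satisfiable propositional constraint $\gamma$ over $\Atoms$. Let $M \subseteq \set{0,1}^\Atoms$ be the set of models of $\gamma$. For $c \in \set{0,1}$ we write $\bar c = 1-c$. All intervals are intervals of integers.

\begin{definition}[{\cite[Section 4.4]{CG16}}] \label{def:bdp}
Let $N$ be a set of agents. Each $i \in N$ has an initial opinion $O_i^0 \in M$ and, for each issue $p$, a {\em trustee} $R_p(i) \in N$. The {\em advice} of $i$ at time $t$ is the vector $A_i^t$ given by $A_i^t(p) = O^t_{R_p(i)}(p)$. The {\em individually rational Boolean DeGroot process} is defined by
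\[
O_i^{t+1} =
\begin{cases}
A_i^t & \mbox{if } A_i^t \in M, \\
O_i^t & \mbox{otherwise.}
\end{cases}
\]
In the second case we say that $i$ is {\em blocked} at time $t$. An agent {\em stabilizes} if her opinion is eventually constant.
\end{definition}

\subsection{Large electorates}

For each $n$, fix a profile of $n$ initial opinions in $M$, and assume that the empirical distributions of these profiles converge to a distribution $\mu$ on $M$. By {\em impartial culture} we mean that the $nm$ trustees $R_p(i)$ are independent and uniform on the $n$ agents.\footnote{In \cite[Fact 2]{CG16} an agent votes directly with probability $2/(n+1)$, rather than $1/n$. This changes the law of each trustee by $O(1/n)$ in total variation, and leads to the same limit.}

\begin{definition}[Limit process]
The {\em limit process} for $(\gamma,\mu)$ is the process of Definition \ref{def:bdp} in which the agents are the finite words over $\Atoms$, the trustee of $w$ on $p$ is $wp$, and the initial opinions are independent with law $\mu$. The empty word is called the {\em root}. We write $X(t)$ for the root's opinion and $Y(t)$ for her advice, with entries $X_p(t)$ and $Y_p(t)$.
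\end{definition}

\begin{fact} \label{fact:limit}
Fix $T$. Under impartial culture, the empirical distribution over agents $i$ of $(O_i^t, A_i^t)_{t \leq T}$ converges in probability, as $n \to \infty$, to the law of $(X(t),Y(t))_{t \leq T}$.
\end{fact}

\begin{proof}
The history of $i$ up to time $T$ is determined by the agents reached from $i$ in at most $T+1$ delegation steps. Choose two agents independently and uniformly, and reveal the trustees to this depth from both. This takes a bounded number of uniform draws, so with probability $1 - O(1/n)$ no agent is drawn twice. The two histories therefore converge in law to two independent copies of the root's history. Hence the fraction of agents with any given history has the required limiting mean, and its variance tends to $0$.
\end{proof}

In the limit process the trustees of the root head disjoint copies of the whole tree. We will constantly use the following consequence.

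\begin{fact} \label{fact:indep}
The trajectories $Y_p(\cdot)$, for $p \in \Atoms$, are independent, and $Y_p(\cdot)$ has the same law as $X_p(\cdot)$.
\end{fact}

\subsection{Rates of change and of inconsistency}

The two quantities of interest are
\[
v(t) = \Prob\big(X(t+1) \neq X(t)\big)
\qquad \mbox{and} \qquad
b(t) = \Prob\big(Y(t) \notin M\big).
\]
By Fact \ref{fact:limit}, they are the limiting fractions of agents who change opinion and who are blocked in round $t$. Their sums over $t$ are the expected numbers of times that a given agent changes opinion and is blocked.

\begin{example} \label{ex:both}
Both fractions can stay positive if the trustees are not random, or not fixed. Let $\gamma = (p \leftrightarrow q)$, so that an opinion is a single bit.

First place $4k$ agents on a circle, with $R_p(i) = i+1$, $R_q(i) = i+2$ and initial bits $0011\,0011\ldots$ The pattern rotates by one position per round. In every round half of the agents are blocked, and the other half change opinion.

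Next take a large, evenly split electorate whose trustees are redrawn in every round. By symmetry it stays evenly split in the limit $n \to \infty$. In every round half of the agents are blocked, and a quarter change opinion.
\end{example}

For an issue $p$ and a value $c$, put
\begin{align*}
\pi_p^c(t) &= \Prob\big(X_p(t) = c\big), \\
v_p(t) &= \Prob\big(X_p(t+1) \neq X_p(t)\big), \\
\sigma_p(t) &= \Prob\big(X_p(t) = \bar c,\ Y_p(t) = c\big).
\end{align*}
The last quantity does not depend on $c$, because $X_p(t)$ and $Y_p(t)$ have the same law. In particular $\pi_p^c(t) \geq \sigma_p(t)$ for both values of $c$. Also, the probability that $X_p$ switches to a given value in the step from $t$ to $t+1$ is at most $\sigma_p(t)$.

The opinion $X(t)$ always lies in $M$, and $X(t+1) = Y(t)$ unless the root is blocked. Therefore
\begin{gather}
v(t) + b(t) = \Prob\big(X(t) \neq Y(t)\big) \leq 2 \sum_{p} \sigma_p(t), \label{eq:total} \\
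v_p(t) \leq 2\sigma_p(t) \leq v_p(t) + b(t), \label{eq:move} \\
|\pi_p^c(t+1) - \pi_p^c(t)| \leq b(t). \label{eq:drift}
\end{gather}
A change {\em between $s$ and $t$} is a change in a step from $u$ to $u+1$ with $s \leq u < t$. We write
\[
\Lambda(s,t) = \sum_{u=s}^{t-1} \sum_{p} v_p(u)
\]
for the expected number of changes of entries of $X$, or equally of $Y$, between $s$ and $t$.


\section{Vote Copying along a Delegation Chain} \label{sec:chain}

In this section we follow one issue $p$, and treat the other issues as a random environment.

\subsection{Gates and fronts}

Number the root and the agents $p, pp, \ldots$ as $0, 1, 2, \ldots$, and let $x_j(t)$ be the opinion of agent $j$ on $p$. So $x_0 = X_p$ and $x_1 = Y_p$. The {\em gate} $G_j(t) \subseteq \set{0,1}$ is the set of values for $p$ that complete $j$'s advice on the other issues at time $t$ to a model of $\gamma$. We say that the gate {\em admits} these values and {\em refuses} the others. Then
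\begin{align} \label{eq:chain}
x_j(t+1) =
\begin{cases}
x_{j+1}(t) & \mbox{if } x_{j+1}(t) \in G_j(t), \\
x_j(t) & \mbox{otherwise.}
\end{cases}
\end{align}
The trajectory $G_j(\cdot)$ is determined by the subtrees of $j$'s trustees on the other issues. These subtrees are disjoint for different $j$ and do not meet the chain. Hence the trajectories $G_j(\cdot)$ are independent and identically distributed (i.i.d.), and they are independent of the i.i.d.\ initial values $x_j(0)$.

Let $\alpha_p^c(t) = \Prob(c \notin G_0(t))$. By independence,
\begin{align} \label{eq:b}
b(t) = \pi_p^0(t)\,\alpha_p^0(t) + \pi_p^1(t)\,\alpha_p^1(t).
\end{align}

We extend the chain to all $j \in \Z$, using further independent gates and initial values. The trajectory $x_j(\cdot)$ depends only on the gates and initial values at sites $k \geq j$, so nothing changes for $j \geq 0$. The extended chain is stationary and ergodic under shifts of $\Z$. We can therefore use {\em mass transport}: if each site $i$ sends a mass $F(i,j) \geq 0$ to each site $j$, by a rule that commutes with shifts, then a site sends and receives the same expected total. Indeed, $\Exp F(0,j) = \Exp F(-j,0)$ for every $j$.

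\begin{definition}[Fronts]
There is a {\em $c$-front} at site $j$ at time $t$ if $x_{j-1}(t) = \bar c$ and $x_j(t) = c$. Its {\em next position} is $j-1$ if $c \in G_{j-1}(t)$, and $j$ otherwise. The front {\em survives} the step if there is a $c$-front at its next position at time $t+1$. In that case we identify the two fronts.
\end{definition}

\begin{lemma} \label{lem:fronts}
Every $c$-front at time $t+1$ comes from exactly one $c$-front at time $t$, and surviving $c$-fronts keep their order. For $s \leq t$, the probability that there is a $c$-front at site $0$ at time $s$ that survives until time $t$ is $\sigma_p(t)$. In particular, $\sigma_p(t)$ is non-increasing.
\end{lemma}

\begin{proof}
Two $c$-fronts are at distance at least $2$, so their next positions are distinct and in the same order. Suppose that there is a $c$-front at $j$ at time $t+1$. If $x_j(t) = c$, then \eqref{eq:chain} forces $x_{j-1}(t) = \bar c$ and $c \notin G_{j-1}(t)$, so a front has stayed at $j$. If $x_j(t) = \bar c$, then \eqref{eq:chain} forces $x_{j+1}(t) = c \in G_j(t)$, so a front has come from $j+1$.

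For the second assertion, let each front at time $s$ that survives until $t$ send unit mass to its position at time $t$. The expected mass received by a site is $\sigma_p(t)$.
\end{proof}

We write $\sigma_p = \lim_{t} \sigma_p(t)$, and call the issue $p$ {\em persistent} if $\sigma_p > 0$.

\subsection{Losses}

There is a {\em loss} on $p$ at time $t$ if
\[
X_p(t) = X_p(t+1) = Y_p(t+1) \neq Y_p(t).
\]
That is, the trustee withdraws a vote before the root has been able to copy it. Let $\ell(t)$ be the expected number of issues on which there is a loss at time $t$.

A {\em $c$-run} of $Y_p$ is an interval $[s,t]$, with $1 \leq s \leq t$, such that $Y_p \equiv c$ on $[s,t]$ and $Y_p(s-1) = Y_p(t+1) = \bar c$.

\begin{lemma} \label{lem:loss}
The following hold.
\begin{enumerate}
\item $\sum_t \ell(t) < \infty$.
\item If the root is blocked throughout a run $[s,t]$ of $Y_p$, then there is a loss on $p$ at time $s-1$ or at time $t$.
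\item Let $y \notin M$, and suppose that $\sum_{u=s}^{t-1} v_p(u) \geq 4$. Then
\[
\prod_{q \neq p} \Prob\big(X_q \equiv y_q \mbox{ on } [s,t]\big) \leq \sum_{u=s}^{t-1} \ell(u).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\fbox{Claim 1} In a loss with $Y_p(t) = c$, the $c$-front at site $1$ fails to survive the step. By Lemma \ref{lem:fronts}, this has probability at most $\sigma_p(t) - \sigma_p(t+1)$. Now sum over $c$, $p$ and $t$.

\fbox{Claim 2} Let $c$ be the value of the run. The trajectory $X_p$ is constant on $[s,t+1]$. If its value there is $\bar c$, there is a loss at time $t$. If its value is $c$, then $Y_p(s-1) = \bar c$ forces $X_p(s-1) = c$, and there is a loss at time $s-1$.

\fbox{Claim 3} If $Y_p$ changes $k$ times between $s$ and $t$, then at least $(k-2)/2$ of its $y_p$-runs lie in $[s+1,t-1]$. So the expected number of these runs is at least $1$. Their number is independent of the event that $Y_q \equiv y_q$ on $[s,t]$ for all $q \neq p$, whose probability is the displayed product. On this event the root is blocked throughout each of the runs. By Claim 2, each run then gives a loss at a time in $[s,t-1]$. These losses are distinct, because any two $y_p$-runs are separated by at least one time.
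\end{proof}

\subsection{Two estimates}

The first estimate says that if fronts are rare and gates are often shut, then few fronts reach the root, however long we wait.

\begin{lemma} \label{lem:slow}
Suppose that $G_0$ refuses $c$ throughout $[s,t]$ with probability at least $a > 0$. Then the expected number of switches of $X_p$ to $c$ between $s$ and $t+1$ is at most $\sigma_p(s)/a$.
\end{lemma}

\begin{proof}
Each such switch is made by a $c$-front at site $1$ whose next position is $0$. Trace this front back to its position $k \geq 1$ at time $s$. Different switches give different values of $k$. Each of the gates $G_0, \ldots, G_{k-1}$ must have admitted $c$ at some time in $[s,t]$. The presence of a $c$-front at $k$ at time $s$ is independent of $G_0, \ldots, G_{k-2}$. So the expectation is at most $\sum_{k \geq 1} \sigma_p(s)(1-a)^{k-1} = \sigma_p(s)/a$.
\end{proof}

The second estimate is for issues whose fronts are not rare. It says that such an issue cannot change as regularly as the rotating pattern in Example \ref{ex:both}. The bound does not depend on the position or on the length of the time interval.

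\begin{lemma} \label{lem:long}
Let $p$ be persistent and let $K \geq 1$. There is $\kappa > 0$, depending only on $\sigma_p$ and $K$, such that for both values $c$ and all $s \leq t$ with $\Lambda(s,t) \leq K$,
\[
\Prob\big(X_p \equiv c \mbox{ on } [s,t]\big) \geq \kappa .
\]
\end{lemma}

\begin{proof}
Put $\sigma = \sigma_p$, $L = \lceil 4K/\sigma \rceil$ and $W = \lceil 4L/\sigma \rceil$. Call a site $i$ {\em alive} if at time $0$ it carries a $c$-front that survives until time $t$. Let $w_i(u)$ be the position of that front at time $u \leq t$. By Lemma \ref{lem:fronts}, site $0$ is alive with probability at least $\sigma$. We will find two alive sites at bounded distance whose fronts enclose a fixed site throughout $[s,t]$, and then overwrite the initial values between them.

\fbox{Step 1: finding the two fronts} For alive $i$, let $k(i)$ be the number of alive $j \geq i$ with $w_j(t) < w_i(s)$. Each of these sites has $w_j(s) \geq w_i(s)$. So its front moves from $w_i(s)$ to $w_i(s)-1$ between $s$ and $t$, and changes the value of the latter site. Different fronts do so in different steps. Hence $k(i)$ is at most the number of changes at site $w_i(s)-1$ between $s$ and $t$. Let $i$ send mass $k(i)$ to that site. As $i \mapsto w_i(s)$ is injective, mass transport gives
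\[
\Exp\big[k(0);\ 0 \mbox{ alive}\big] \leq \Lambda(s,t) \leq K .
\]
Next, let $d(i)$ be the distance from an alive site $i$ to the $L$-th alive site after it, or $\infty$ if there is none. Every site lies in at most $L$ of the intervals $[i,i+d(i))$. So mass transport also gives $\Exp[d(0);\ 0 \mbox{ alive}] \leq L$.

By Markov's inequality, with probability at least $\sigma - K/L - L/W \geq \sigma/2$, site $0$ is alive, $k(0) \leq L$ and $d(0) \leq W$. Since fronts keep their order, the sites counted by $k(0)$ are the first $k(0)$ alive sites, starting with $0$. So on this event $d(0)$ is not among them. It follows that for some deterministic $d \in [1,W]$ the event
\[
E = \set{0 \mbox{ and } d \mbox{ are alive, and } w_d(t) \geq w_0(s)}
\]
has probability at least $\sigma/(2W)$.

\fbox{Step 2: overwriting} Let $x'$ be the process with the same gates as $x$, in which the initial values at sites $1, \ldots, d-1$ are replaced by $c$. We claim that on $E$, for every $u \leq t$,
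\begin{align} \label{eq:fill}
x'_j(u) =
\begin{cases}
c & \mbox{if } w_0(u) \leq j \leq w_d(u), \\
x_j(u) & \mbox{otherwise,}
\end{cases}
\end{align}
where $w_0$ and $w_d$ refer to $x$. This holds for $u = 0$. Assume it for some $u < t$, and write $A = w_0(u)$ and $B = w_d(u)$. We have $x_A(u) = x_B(u) = c$. So for $j \notin [A,B-1]$ the two processes agree at $j$ and at $j+1$, and hence $x'_j(u+1) = x_j(u+1)$. For $j \in [A,B-1]$ we have $x'_j(u) = x'_{j+1}(u) = c$, and hence $x'_j(u+1) = c$. Finally, the interval $[w_0(u+1),w_d(u+1)]$ is the union of $[A,B-1]$ and its own two endpoints, at which $x(u+1)$ has value $c$. This proves \eqref{eq:fill} for $u+1$.

By \eqref{eq:fill}, site $0$ is alive in $x'$, and its front follows the same path. Moreover, for $u \in [s,t]$ we have $w_0(u) \leq w_0(s) \leq w_d(t) \leq w_d(u)$. So whenever $x$ satisfies $E$, the process $x'$ satisfies
\[
E' = \set{0 \mbox{ is alive, and site } w_0(s) \mbox{ has value } c \mbox{ throughout } [s,t]}.
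\]

\fbox{Step 3: the cost} The process $x'$ is independent of $x_1(0), \ldots, x_{d-1}(0)$, and it equals $x$ when all these values are $c$. Since $\pi_p^c(0) \geq \sigma$, the process $x$ itself satisfies $E'$ with probability at least $\sigma^{d-1}\,\Prob(E) \geq \sigma^W/(2W)$.

Now let every alive $i$ send unit mass to $w_i(s)$ if that site has value $c$ throughout $[s,t]$. A site receives at most one unit, and only if it has value $c$ throughout $[s,t]$. So the lemma holds with $\kappa = \sigma^W/(2W)$.
\end{proof}

\subsection{Section Summary}

Fronts are never created, so an agent has finitely many losses in expectation. A loss occurs when one trustee moves into an inconsistent combination and out of it again while the other trustees stand still. Lemmas \ref{lem:slow} and \ref{lem:long} give two ways of showing that a trustee stands still with probability bounded away from zero.


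\section{Change versus Inconsistency} \label{sec:main}

Throughout this section $\gamma$ and $\mu$ are arbitrary and fixed.

\subsection{Persistent inconsistency stops change}

Changes may become ever rarer without stopping. For this reason the next proof measures time by $\Lambda$, rather than in rounds.

\begin{theorem} \label{thm:freeze}
In the limit process, if $\limsup_t b(t) > 0$ then $\sum_t v(t) < \infty$.
\end{theorem}

\begin{proof}
Suppose that $\limsup_t b(t) > 0$ and $\sum_t v(t) = \infty$. By \eqref{eq:total}, some issue $p_0$ is persistent. There are $y \notin M$ and $\beta \in (0,1)$ such that $\Prob(Y(s) = y) \geq \beta$ for infinitely many $s$. We take $\beta$ small enough that $\beta \leq \sigma_p$ for every persistent $p$, and put $\eta = \frac12 (\beta/4)^m \leq \beta/8$.

Let $s$ be a large time with $\Prob(Y(s) = y) \geq \beta$. Let $t$ be the first time with $\Lambda(s,t) \geq 4m$, so that $\Lambda(s,t) \leq 5m$. We will show that for some $\kappa > 0$ independent of $s$,
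\begin{align} \label{eq:still}
\Prob\big(X_q \equiv y_q \mbox{ on } [s,t]\big) \geq \kappa \qquad \mbox{for every issue } q.
\end{align}
This suffices. Some issue $p$ has $\sum_{u=s}^{t-1} v_p(u) \geq 4$, so Lemma \ref{lem:loss}(3) gives $\sum_{u \geq s} \ell(u) \geq \kappa^{m-1}$. As $s$ can be arbitrarily large, this contradicts Lemma~\ref{lem:loss}(1).

For persistent $q$, inequality \eqref{eq:still} follows from Lemma \ref{lem:long}. It remains to treat the other issues.

\fbox{Step 1: subdividing the interval} Choose $s = u_0 < u_1 < \cdots < u_k = t+1$ greedily, taking $u_{i+1} \leq t+1$ as large as possible subject to $\Lambda(u_i,u_{i+1}-1) \leq \eta$. Then $\Lambda(u_i,u_{i+1}) > \eta$ for $i \leq k-2$, so $k \leq 1 + 5m/\eta$.

Let $q$ be non-persistent and put $\delta_q = \sigma_q(s)/\eta$. Then $k\delta_q \to 0$ as $s \to \infty$. Let $F_i^c$ be the expected number of switches of $X_q$ to $c$ between $u_i$ and $u_{i+1}$. We have the following bounds:
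\begin{itemize}
\item[(i)] $F_i^c \leq \eta + \delta_q$;
\item[(ii)] $F_i^c \leq \delta_q$ if $u_{i+1} = u_i + 1$;
\item[(iii)] $F_i^c \leq \delta_q$ if $\alpha_q^c(u_i) \geq 2\eta$.
\end{itemize}
The first two hold because a single step contributes at most $\sigma_q(s)$. For the third, $Y$ is constant on $[u_i,u_{i+1}-1]$ with probability at least $1-\eta$. So the root's gate for $q$ refuses $c$ throughout this interval with probability at least $\eta$, and Lemma \ref{lem:slow} applies.

\fbox{Step 2: the values $y_q$ keep their support} We claim that, for large $s$,
\begin{align} \label{eq:support}
\pi_q^{y_q}(u_i) \geq \beta/4 \qquad \mbox{for every issue } q \mbox{ and every } i \leq k.
\end{align}
If $q$ is persistent, then $\pi_q^{y_q}(u_i) \geq \sigma_q \geq \beta$. Let $q$ be non-persistent and write $f_i = \pi_q^{y_q}(u_i)$, so that $f_0 \geq \beta$. For $i < k$ there are three cases.
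\begin{itemize}
\item If $f_i > \beta/2$, then $f_{i+1} \geq 3\beta/8 - \delta_q$ by (i).
\item If $f_i \leq \beta/2$ and $u_{i+1} = u_i+1$, then $f_{i+1} \geq f_i - \delta_q$ by (ii).
\item If $f_i \leq \beta/2$ and $u_{i+1} > u_i+1$, then $v_{p_0}(u_i) \leq \eta$. So \eqref{eq:move} gives $b(u_i) \geq 2\beta - \eta \geq \beta$. By \eqref{eq:b}, $\alpha_q^{\bar y_q}(u_i) \geq b(u_i) - f_i \geq \beta/2 \geq 2\eta$. Hence $f_{i+1} \geq f_i - \delta_q$ by (iii).
\end{itemize}
By induction $f_i \geq 3\beta/8 - i\delta_q$, which proves \eqref{eq:support}.

\fbox{Step 3: the supporters are the same throughout} Since $y \notin M$, inequality \eqref{eq:support} and Fact \ref{fact:indep} give $\alpha_q^{y_q}(u_i) \geq (\beta/4)^{m-1} \geq 2\eta$ for all $q$ and $i$. Let $q$ be non-persistent. By (iii), the probability that $X_q$ switches to $y_q$ between $s$ and $t+1$ is at most $k\delta_q$. If it does not, and $X_q(t+1) = y_q$, then $X_q \equiv y_q$ on $[s,t]$. For large $s$ we thus have
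\[
\Prob\big(X_q \equiv y_q \mbox{ on } [s,t]\big) \geq \pi_q^{y_q}(u_k) - k\delta_q \geq \beta/8 .
\]
This establishes \eqref{eq:still}.
\end{proof}

\subsection{Persistent change removes inconsistency}

Theorem \ref{thm:freeze} already implies that $b(t) \to 0$ if $v(t) \not\to 0$. To obtain summability we bound $b(t)$ by a constant times the expected number of losses near time $t$. The difficulty is that a blocked period causes no loss if one trustee starts it and another ends it. We deal with this by shifting the trustees' trajectories in time until their runs begin together.

\begin{theorem} \label{thm:flow}
In the limit process, if $\limsup_t v(t) > 0$ then $\sum_t b(t) < \infty$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:freeze}, $b(t) \to 0$. By \eqref{eq:total} some issue $p$ is persistent, and by \eqref{eq:move} we have $v_p(u) \geq \sigma_p$ for all large $u$. Fix an integer $K \geq 4/\sigma_p$, and for $t > 2K$ put
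\[
D(t) = \sum_{u = t-2K-1}^{t+K} \ell(u).
\]
By Lemma \ref{lem:loss}(1), $D$ is summable. So it is enough to show that $b(t) = O(D(t))$.

Suppose not. Then there is a sequence of times $t \to \infty$ along which $b(t) > 0$ and $D(t) = o(b(t))$. All limits below are taken along this sequence. Passing to a subsequence, we can fix $y \notin M$ such that
\begin{align} \label{eq:likely}
\prod_q \pi_q(t) \geq 2^{-m}\, b(t),
\end{align}
where we abbreviate $\pi_q = \pi_q^{y_q}$ and $\alpha_q = \alpha_q^{y_q}$. In particular $D(t) = o(\pi_q(t))$ for every $q$.

For $s \geq 1$, let $H_q(s)$ be the event that
\[
Y_q(s-1) \neq Y_q(s) = y_q
\qquad \mbox{or} \qquad
Y_q \equiv y_q \mbox{ on } [s,s+K],
\]
and let $h_q(s)$ be its probability.

\fbox{Step 1: aligned runs cause losses} Suppose that $H_q(s)$ holds for every $q$, so that $Y(s) = y$. Either $Y \equiv y$ on $[s,s+K]$, or there is a first $u \in [s,s+K-1]$ at which $Y_q(u+1) \neq y_q$ for some $q$. In the latter case $[s,u]$ is a run of $Y_q$, and the root is blocked throughout it. Lemma \ref{lem:loss}(3), applied to $p$, bounds the probability of the first alternative. Lemma \ref{lem:loss}(2) bounds that of the second. For large $t$ we obtain
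\begin{align} \label{eq:aligned}
\prod_q h_q(s) \leq 2D(t) = o(b(t)) \qquad \mbox{for all } s \in [t-K,t].
\end{align}

\fbox{Step 2: shifting} If $Y_q(u) = y_q$ and $u > K$, then $H_q(s)$ holds for some $s \in [u-K,u]$. Hence
\begin{align} \label{eq:some}
\max_{s \in [u-K,u]} h_q(s) \geq \frac{\pi_q(u)}{K+1}.
\end{align}
We also have
\begin{align} \label{eq:shift}
h_q(s+1) \geq \big(1-\alpha_q(s)\big)\, h_q(s) - \ell(s-1).
\end{align}
To see this, suppose that $H_q(s)$ holds and that the root's gate for $q$ admits $y_q$ at time $s$. These two events are independent, and they imply $X_q(s+1) = y_q$. If $Y_q \equiv y_q$ on $[s,s+K]$, then $X_q \equiv y_q$ on $[s+1,s+K+1]$. If $Y_q(s-1) \neq y_q$, then either $X_q(s) \neq y_q$ or there is a loss on $q$ at time $s-1$. So, unless there is such a loss, $X_q$ has the property that defines $H_q(s+1)$. Since $X_q$ and $Y_q$ have the same law, \eqref{eq:shift} follows.

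Let $I = [t-2K,t]$ and $\theta = 2^{-2K}/(K+1)$. If $\alpha_q \leq 1/2$ on $I$, then \eqref{eq:some} and at most $2K$ applications of \eqref{eq:shift} give
\begin{align} \label{eq:later}
h_q(s) \geq \theta\, \pi_q(u) - D(t) \qquad \mbox{whenever } t-K \leq u \leq s \leq t.
\end{align}

\fbox{Step 3: aligning} Passing to a further subsequence, we may assume that one of the following two cases holds for every $t$ in the sequence.

{\em Case 1: $\alpha_q \leq 1/2$ on $I$ for every $q$.} By \eqref{eq:later}, $h_q(t) \geq \theta\pi_q(t)/2$ for every $q$ and all large $t$. By \eqref{eq:likely}, $\prod_q h_q(t) \geq (\theta/4)^m\, b(t)$. This contradicts \eqref{eq:aligned}.

{\em Case 2: for a fixed issue $r$, $\alpha_r > 1/2$ at some time in $I$.} By \eqref{eq:drift}, and since $b \to 0$, every $\pi_q$ varies by $o(1)$ on $I$. The same is true of $\alpha_r$, which is the probability of a fixed event under the product of these marginals. So for large $t$ we have $\alpha_r(t) \geq 1/3$, and hence $b(t) \geq \pi_r(t)/3$ by \eqref{eq:b}. Now \eqref{eq:likely} yields $\prod_{q \neq r} \pi_q(t) \geq 2^{-m}/3$.

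It follows that every $q \neq r$ has $\pi_q \geq 2^{-m}/4$ on $I$, and so $\alpha_q \leq b/\pi_q \leq 1/2$ on $I$, for large $t$. Taking $u = t-K$ in \eqref{eq:later}, we get
\[
h_q(s) \geq 2^{-m}\theta/8 \qquad \mbox{for all } q \neq r \mbox{ and all } s \in [t-K,t].
\]
By \eqref{eq:some} and \eqref{eq:likely}, some $s \in [t-K,t]$ has $h_r(s) \geq 2^{-m} b(t)/(K+1)$. For this $s$, the product $\prod_q h_q(s)$ is at least a fixed positive multiple of $b(t)$. This again contradicts \eqref{eq:aligned}.
\end{proof}

\subsection{Three regimes}

\begin{theorem} \label{thm:regimes}
For every satisfiable $\gamma$ and every distribution $\mu$ on its models, the limit process is in exactly one of the following regimes.
\begin{description}
\item[Deadlock.] The rate $b(t)$ has a positive limit, and $\sum_t v(t) < \infty$. Almost surely every agent stabilizes. The limit of $b(t)$ is the probability that a given agent is blocked from some time on.
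\item[Circulation.] The rate $v(t)$ has a positive limit, and $\sum_t b(t) < \infty$. Almost surely no agent stabilizes, and every agent is blocked only finitely often. The law of $X(t)$ converges to a product distribution supported on models of $\gamma$.
\item[Fading.] Both $v(t)$ and $b(t)$ tend to $0$.
\end{description}
\end{theorem}

\begin{proof}
The regimes are clearly exclusive. There are countably many agents and each has the same law as the root, so it suffices to prove the almost sure statements for the root.

Suppose that $\limsup_t b(t) > 0$. By Theorem \ref{thm:freeze} and the Borel--Cantelli lemma, all agents stabilize almost surely. So $Y(t)$ has an almost sure limit $Y(\infty)$, and $b(t) \to \Prob(Y(\infty) \notin M)$.

Suppose that $\limsup_t v(t) > 0$. By Theorem \ref{thm:flow}, $b$ is summable, so almost surely the root is blocked finitely often. By \eqref{eq:drift} the marginals converge. Hence the law of $Y(t)$ converges to a product distribution, which is supported on $M$ because $b(t) \to 0$. Outside an event of probability at most $b(t-1)+b(t)$ we have $(X(t),X(t+1)) = (Y(t-1),Y(t))$. So $X(t)$ has the same limit law and, by \eqref{eq:move},
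\[
v(t) = 1 - \prod_p \big(1 - v_p(t-1)\big) + o(1) \ \longrightarrow\ 1 - \prod_p (1 - 2\sigma_p).
\]
Finally, take a persistent issue $p$, and on its chain let $C_j$ be the event that $x_j$ changes infinitely often. Then $\Prob(C_0) \geq \lim_t v_p(t) > 0$. By \eqref{eq:chain} we have $C_j \subseteq C_{j+1}$, and these events have equal probabilities. So $C_0$ is shift-invariant up to a null set, and $\Prob(C_0) = 1$ by ergodicity.

If neither supposition holds, the process is fading.
\end{proof}

\begin{example}
The regime can depend on $\mu$. Let $\Atoms = \set{p,q,r}$ and $\gamma = (p \leftrightarrow q)$. If $\mu$ is uniform on $\set{000,001}$, then nobody is ever blocked and $v(t) = 1/2$, so there is circulation. If $\mu$ is uniform on all four models, then by symmetry $\pi_p^1(t) = \pi_q^1(t) = 1/2$. So $b(t) = 1/2$ and there is deadlock. In this case all agents stabilize even on $r$, which does not occur in $\gamma$.
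\end{example}

\subsection{Collective rationality}

As in \cite{CG16}, issue-by-issue majority abstains on tied issues. Its outcome is {\em rational} if it is consistent with $\gamma$ and closed under consequence given $\gamma$. This is certainly the case if every way of breaking the ties gives a model of $\gamma$. We state the next result directly for the finite electorates of Section \ref{sec:prelim}.

\begin{corollary} \label{cor:majority}
Under impartial culture, for every $\gamma$ and $\mu$ at least one of the following holds.
\begin{enumerate}
\item For every $\varepsilon > 0$ there is $T$ such that, for each fixed $t \geq T$, with probability tending to $1$ as $n \to \infty$, at most $\varepsilon n$ agents change opinion between $T$ and $t$.
\item There is $T$ such that, for each fixed $t \geq T$, with probability tending to $1$ as $n \to \infty$, the majority outcome at time $t$ is rational.
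\end{enumerate}
The first statement holds under deadlock, and the second under circulation and fading.
\end{corollary}

\begin{proof}
Under deadlock, choose $T$ with $\sum_{u \geq T} v(u) < \varepsilon$ and apply Fact \ref{fact:limit}.

Otherwise choose $T$ such that $b(t) < 2^{-m}$ for all $t \geq T$, and fix such a $t$. Let $\nu_n$ be the product distribution on $\set{0,1}^\Atoms$ whose marginals are the fractions of agents accepting each issue at time $t$. By Facts \ref{fact:limit} and \ref{fact:indep}, the total mass that $\nu_n$ gives to non-models converges in probability to $b(t)$. But each vector obtained from the majority outcome by breaking ties has $\nu_n$-mass at least $2^{-m}$. So, with probability tending to $1$, all these vectors are models.
\end{proof}

\begin{example} \label{ex:three}
Under deadlock a discursive dilemma can last forever. Let $\gamma$ say that exactly one of three issues is accepted, and let $\mu$ be uniform. By symmetry each issue has support $1/3$ at all times. So $b(t) = 5/9$, and the majority rejects all three issues.
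\end{example}

\subsection{Section Summary}

In the limit process, change and inconsistency cannot both persist at a positive rate. Moreover, if some agents fail to stabilize with positive probability, then the majority eventually becomes rational, although each agent checks only her own opinion for consistency.


\section{Constraints that Guarantee Stabilization} \label{sec:constraints}

We now ask what the constraint alone says about the limit process.

\subsection{Error-detecting constraints}

We borrow a term from coding theory.

\begin{definition}
A constraint is {\em error-detecting} if no two of its models differ on exactly one issue.
\end{definition}

Examples are the choice of one option from a list, the choice of a committee of exactly $k$ members, and the choice of a perfect matching.

\begin{theorem} \label{thm:code}
For a satisfiable constraint $\gamma$, the following statements about the limit process are equivalent.
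\begin{enumerate}
\item $\gamma$ is error-detecting.
\item For every $\mu$, the expected number of opinion changes of an agent is finite.
\item For every $\mu$, almost surely every agent stabilizes.
\item No $\mu$ leads to circulation.
\end{enumerate}
\end{theorem}

\begin{proof}
\fbox{$1) \Rightarrow 2)$} By Theorem \ref{thm:freeze} we may assume that $b(t) \to 0$. Fix $s$ with $b(s) \leq 2^{-m}/(3m)$, and choose $z \in \set{0,1}^\Atoms$ with $\pi_p^{z_p}(s) \geq 1/2$ for every $p$. Then $\Prob(Y(s) = z) \geq 2^{-m} > b(s)$, so $z \in M$. Changing $z$ on one issue $p$ gives a non-model, and therefore $b(s) \geq 2^{-(m-1)}\, \pi_p^{\bar z_p}(s)$. It follows that
\[
\delta := \sum_p \pi_p^{\bar z_p}(s) \leq \frac16 .
\]
Let $F(t)$ be the expected number of switches of $X_p$ to $\bar z_p$ between $s$ and $t$, summed over $p$. We show by induction that $F(t) \leq 2\delta$ for all $t \geq s$. Clearly $F(s) = 0$. If $F(t) \leq 2\delta$, then by Fact \ref{fact:indep}
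\[
\Prob\big(Y \equiv z \mbox{ on } [s,t]\big) \geq 1 - \delta - F(t) \geq \frac12 .
\]
On this event, for every $p$, the root's gate for $p$ refuses $\bar z_p$ throughout $[s,t]$. So Lemma \ref{lem:slow} gives $F(t+1) \leq 2\sum_p \sigma_p(s) \leq 2\delta$, which completes the induction. Each $X_p$ switches to $z_p$ at most once more often than to $\bar z_p$. Hence $\sum_t v(t) < \infty$.

\fbox{$2) \Rightarrow 3) \Rightarrow 4)$} The first implication is immediate, and the second follows from Theorem \ref{thm:regimes}.

\fbox{$4) \Rightarrow 1)$} Suppose that the models $z$ and $z'$ differ only on $p$, and let $\mu$ be uniform on $\set{z,z'}$. Then all advice lies in $\set{z,z'}$, and nobody is ever blocked. On the chain of $p$ we get $X_p(t) = x_t(0)$. So $v(t) = 1/2$ for every $t$.
\end{proof}

For logically independent issues, opinions circulate as soon as $\mu$ is not a point mass. Theorem \ref{thm:code} shows that one extra issue is enough to stop this.

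\begin{corollary} \label{cor:parity}
Let $\gamma$ be any satisfiable constraint on issues $p_1, \ldots, p_m$. Add an issue $r$, with its own independently drawn trustees, and the constraint $r \leftrightarrow (p_1 \oplus \cdots \oplus p_m)$, where $\oplus$ is exclusive or. Then, for every distribution of consistent initial opinions, almost surely every agent of the limit process stabilizes.
\end{corollary}

\begin{proof}
Each model of $\gamma$ extends in exactly one way. If two models differ on exactly one issue, their extensions also differ on $r$.
\end{proof}

The new issue does not restrict the opinions that agents may hold on the original ones. It may, however, stabilize the process by driving it into deadlock.

The theorem also covers the unanimity processes of \cite[Section 4.3]{CG16}, whose convergence is characterized there for symmetric networks. In such a process an agent holds one bit, and adopts the bit of her influencers when they all agree.

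\begin{corollary}
Let $d \geq 2$, and let every agent have $d$ independent, uniformly random influencers. In the large-electorate limit of the unanimity process, almost surely every agent stabilizes, whatever the initial proportions of the two opinions.
\end{corollary}

\begin{proof}
This is the process on $d$ issues with $M = \set{0\cdots0,\ 1\cdots1}$.
\end{proof}

\subsection{Budget constraints}

Error-detecting constraints exclude circulation. Budget constraints exclude deadlock, by a simple potential argument similar to the one used for monotone formulas in \cite{LPRVW14}.

\begin{fact} \label{fact:budget}
Let $M = \{z \mid \sum_p c_p z_p \leq B\}$ be non-empty, where the $c_p$ and $B$ are integers. Then $\sum_t b(t) \leq \sum_p |c_p|$ for every $\mu$.
\end{fact}

\begin{proof}
Let $\phi(t) = \Exp \sum_p c_p X_p(t) = \Exp \sum_p c_p Y_p(t)$. If the root is not blocked, then $X(t+1) = Y(t)$. If she is blocked, then $X(t+1)$ costs at most $B$, while $Y(t)$ costs at least $B+1$. Hence $\phi(t+1) \leq \phi(t) - b(t)$. Any two values of $\phi$ differ by at most $\sum_p |c_p|$.
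\end{proof}

So the requirement ``elect at most $k$ candidates'' never leads to deadlock, while ``elect exactly $k$ candidates'' never leads to circulation. Our last example shows that under fading the expected number of changes can be infinite.

\begin{example}
Let $\gamma = \neg(p \wedge q)$, and let $\mu$ be uniform on $\set{10,01}$. By symmetry the two issues have the same support $\pi(t) \leq 1/2$, and $b(t) = \pi(t)^2$. By Fact \ref{fact:budget}, $\pi(t) \to 0$, so the process is fading. On the other hand $\pi(t+1) \geq \pi(t)(1-\pi(t))$. This gives $1/\pi(t+1) \leq 1/\pi(t) + 2$, and so $\pi(t) \geq 1/(2t+2)$.

Advice that rejects $p$ is always followed. So, on the chain of $p$, we have $X_p(t+1) = 0$ whenever $x_{t+1}(0) = 0$. The latter event has probability $1/2$ and is independent of $X_p(t)$. Hence $v(t) \geq \pi(t)/2$, and $\sum_t v(t) = \infty$.
\end{example}


\section{Conclusions} \label{sec:conclusions}

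On particular networks, vote copying can combine perpetual change with perpetually inconsistent advice. We have shown that in the large-electorate limit under impartial culture, a non-vanishing rate of either one makes the other summable. In that limit, the constraints that always make agents stabilize are exactly the error-detecting ones. Stabilization can come at a cost, since deadlock is the only regime in which an irrational majority can persist.

Three questions remain open. The first concerns the other order of limits. We do not know whether, for every error-detecting constraint, the process on $n$ agents reaches a fixed point with probability tending to $1$. The second is whether, under fading too, each agent almost surely either stabilizes or is blocked only finitely often. The third is to characterize the constraints that never lead to deadlock, for which Fact \ref{fact:budget} gives only a sufficient condition.


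\end{document}
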